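# Recovering Real Sparse Signals from Expander Measurements at the Optimal Sparsity Level

Claude

*Autonomous unpublished manuscript*

**Abstract**— Consider a bipartite graph with $n$ left nodes of degree $c$, in which every set $S$ of at most $K$ left nodes has at least $(1-\varepsilon)c|S|$ neighbors, where $\varepsilon\le 1/4$. For $\varepsilon=1/4$ and $K=\alpha n$, Xu and Hassibi showed that its adjacency matrix allows linear-time recovery of real signals with $\alpha n/2$ nonzero entries. Expansion guarantees uniqueness up to the larger sparsity $k_*=\lfloor (K-1)/(4\varepsilon)\rfloor$, and essentially no further. We close this gap for noiseless measurements of real signals. For every fixed $\eta>0$ and every such graph with $k_*\ge128/\eta$, a deterministic algorithm recovers all signals with at most $(1-\eta)k_*$ nonzero entries in $O(cn)$ operations. For fixed $c$, sparsity exactly $k_*$ is reached in polynomial time. When $\varepsilon$ is sufficiently small in terms of $\eta$, we also pass the uniqueness limit: there are only boundedly many solutions with at most $(6/5-\eta)k_*$ nonzero entries, and they can be listed in polynomial time. The constant $6/5$ cannot be raised above $4/3$.

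## I. INTRODUCTION

Compressive sensing reconstructs a sparse vector from a number of linear measurements well below its dimension [1], [2]. For long signals one wants a measurement matrix that is sparse, that works for every signal, and that admits a fast decoder. Xu and Hassibi [3] obtained all three properties from expander graphs, adapting the decoder of Sipser and Spielman [4]. Their main theorem concerns a graph of left degree $c$ in which sets of at most $\alpha n$ variables expand by a factor larger than $3c/4$. It recovers every real vector with at most $\alpha n/2$ nonzero entries, in $O(n)$ time when the degrees on both sides are constant. Suitable graphs can be constructed explicitly [5].

This raises the question of how many nonzero entries can be recovered efficiently from a given amount of expansion. Suppose that sets of size at most $K$ expand by a factor $(1-\varepsilon)c$. Jafarpour, Xu, Hassibi and Calderbank [6] reduced the number of iterations, and Berinde et al. [7] proved stable recovery by $\ell_1$ minimization, but neither guarantee exceeds sparsity $K/2$. For binary codes with $\varepsilon<1/3$, Feldman et al. [8] corrected about $\frac{1-3\varepsilon}{1-2\varepsilon}K$ errors by linear programming. Such guarantees carry over to real signals by work of Dimakis, Smarandache and Vontobel [9]. Viderman [10] reached the same radius in linear time.

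The closest work is that of Chen, Cheng, Li and Ouyang [11]. They proved that expansion forces a minimum distance of about $K/(2\varepsilon)$, and that this is tight. The limit of unique recovery is therefore essentially

$$k_*=\left\lfloor \frac{K-1}{4\varepsilon}\right\rfloor . \tag{1}$$

Their linear-time decoders, which are for binary codes, have the largest published radii that we know of, and they fall short of $k_*$ by a constant factor. The following table omits lower-order terms and arbitrarily small relative losses.

| Result | Signals | Range of $\varepsilon$ | Sparsity |
|---|---|---|---|
| [3] | real | $1/4$ | $\frac12k_*$ |
| [8]–[10] | binary or real | $(0,1/3)$ | $\frac{1-3\varepsilon}{1-2\varepsilon}K\le0.54\,k_*$ |
| [11] | binary | $(0,1/4)$ | between $0.75\,k_*$ and $0.83\,k_*$ |
| Theorem 1 | real | $(0,1/4]$ | $k_*$ |
| Theorem 2 (list recovery) | real | sufficiently small | $1.2\,k_*$ |

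In this paper we show that, for real signals, every expander with $\varepsilon\le1/4$ and large $k_*$ can be decoded up to $(1-\eta)k_*$ in time linear in its number of edges. The constant in the running time depends only on $\eta$, and nothing is assumed about the right degrees. Under the hypothesis of [3], this replaces $\alpha n/2$ by $(1-\eta)\alpha n$, and the coefficient $1$ is optimal. For fixed left degree, polynomial time suffices to reach $k_*$ exactly.

We then consider sparsity above $k_*$. In [11], polynomial list size is proved slightly beyond half the distance, by a margin inversely proportional to the maximum right degree, and efficient list decoding is left open. For real signals and sufficiently small $\varepsilon$, we list all solutions up to $(6/5-\eta)k_*$ in polynomial time, with a list size that depends only on $\eta$.

Both results exploit the ordering of the reals: a positive measurement must involve a positive entry. They do not apply to binary codes. Positivity was used earlier for nonnegative signals [12], whereas our signals have arbitrary signs. From [11] we take the tradeoff between size and expansion, and the strategy of enumerating a bounded number of guessed correction steps. Our last decoding stage is the algorithm of [10]. The list algorithm uses weak regularity [13], [14], which has been applied to list decoding of other expander-based codes in [15], [16]. The new ingredients are the two progress statements, Lemmas 4 and 8.

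Section II formulates the problem. Section III gives the main algorithm, and Section IV treats list recovery. Section V shows how far the two results could possibly be improved.

## II. BACKGROUND AND PROBLEM FORMULATION

We observe $y=Ax$, where $A$ is an $m\times n$ matrix of zeros and ones and $x\in\mathbb R^n$ is *$k$-sparse*, meaning that it has at most $k$ nonzero entries. There is no noise, and there is no restriction on the positions, signs or magnitudes of the entries. Additions, subtractions and comparisons of real numbers have unit cost, as do the usual operations on indices. The matrix is given by adjacency lists and has no zero row.

For an estimate $\hat x$, define the *error* and the vector of *gaps* by

$$e=x-\hat x,\qquad g=y-A\hat x=Ae .$$

Let $F$ be the support of $e$, and let $F^+$ and $F^-$ be the sets on which $e$ is positive and negative. The decoder knows $g$ but not $F$.

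## III. EXPANDER GRAPHS AND RECOVERY UP TO THE UNIQUENESS LIMIT

### A. Expander Graphs

We regard $A$ as a bipartite graph whose *variable nodes* are the columns and whose *checks* are the rows. Every variable node has degree $c$, so $m\le cn$. We write $\mathcal N(\cdot)$ for neighborhoods. The *deficiency* of a set $S$ of variable nodes is

$$\operatorname{def}(S)=c|S|-|\mathcal N(S)|=\sum_{i=1}^m\big(|\mathcal N(i)\cap S|-1\big)_+ .$$

**Definition 1 (Expander).** *For an integer $K\ge2$, the graph is a $(K,\varepsilon)$-expander if $\operatorname{def}(S)\le\varepsilon c|S|$ whenever $|S|\le K$.*

The graphs of [3] are $(\lfloor\alpha n\rfloor,1/4)$-expanders. Throughout, $0<\varepsilon\le1/4$, and we put $K_*=k_*+1$.

A check is *unique* for $S$ if it has exactly one neighbor in $S$. A check with $\mu\ge2$ neighbors in $S$ satisfies $\mu\le2(\mu-1)$. Hence

$$\#\{\text{checks unique for }S\}\ge c|S|-2\operatorname{def}(S). \tag{2}$$

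The next lemma is a form of the tradeoff in [11].

**Lemma 1 (Larger sets).** *In a $(K,\varepsilon)$-expander, every set $S$ satisfies*

$$\operatorname{def}(S)\le\varepsilon c|S|\max\Big\{1,\frac{|S|-1}{K-1}\Big\}.$$

*In particular, the graph is a $(K_*,1/4)$-expander.*

*Proof:* Let $|S|>K$. For each check in $\mathcal N(S)$, join its neighbors in $S$ by a star. These stars have $\operatorname{def}(S)$ edges in total, and any $T\subseteq S$ contains both ends of at most $\operatorname{def}(T)$ of them. Averaging over all $T$ of size $K$ gives

$$\frac{K(K-1)}{|S|(|S|-1)}\operatorname{def}(S)\le\varepsilon cK .$$

The last assertion follows from (1). ∎

**Lemma 2 (Uniqueness).** *Distinct $k_*$-sparse vectors have distinct measurements.*

*Proof:* The support $S$ of a nonzero vector in the kernel of $A$ has no unique check. Thus $\operatorname{def}(S)\ge c|S|/2$ by (2). Lemma 1, with parameters $(K_*,1/4)$, gives $|S|\ge2k_*+1$. ∎

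### B. The Main Algorithm

The decoder first reduces the error to fewer than $K_*/2$ entries. It then applies the following procedure of Viderman [10].

**Algorithm 1 (Completion).**

1) Let $R$ be the set of checks with nonzero gap, and let $L=\emptyset$.
2) While some $v\notin L$ has at least $c/2$ neighbors in $R$, add $v$ to $L$ and $\mathcal N(v)$ to $R$.
3) While some check $i$ has exactly one neighbor $v$ in $L$, add $g_i$ to $\hat x_v$, update the gaps, and remove $v$ from $L$.

To describe the first stage, fix a positive integer $M$ and a sign $\sigma\in\{+1,-1\}$. For a variable node $v$ and a number $\gamma$ of sign $\sigma$, put

$$r(v)=\frac{|\{i\in\mathcal N(v):\sigma g_i>0\}|}{c},\qquad t(v,\gamma)=\frac{|\{i\in\mathcal N(v):g_i=\gamma\}|}{c}.$$

Call $(v,\gamma)$ a *candidate* if $t(v,\gamma)\ge1/M$. A node has at most $M$ candidates of sign $\sigma$, and we rank them by increasing $|\gamma|$. The *type* of a candidate is

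$$\big(\sigma,\ \lfloor Mr(v)\rfloor,\ \lfloor Mt(v,\gamma)\rfloor,\ \text{rank}\big).$$

There are at most $M^3$ types of each sign, and a node has at most one candidate of each type. The *move* associated with a type adds $\gamma$ to $\hat x_v$, simultaneously for all candidates $(v,\gamma)$ of that type.

**Algorithm 2.** The parameters are $M$ and $H$. For every sequence of at most $H$ types:

1) Set $\hat x=0$.
2) Perform the corresponding moves in order, recomputing the gaps and candidates after each.
3) Run Algorithm 1. If $A\hat x=y$ and $\hat x$ is $k_*$-sparse, output $\hat x$ and stop.

Call a candidate *correct* if $\gamma=e_v$, and *spurious* if $e_v=0$. Any other candidate replaces a nonzero error by a nonzero error. So a move decreases $|F|$ by exactly the number of its correct candidates minus the number of its spurious ones.

We now show that the completion stage succeeds on small errors, and that on larger errors some move makes progress.

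**Lemma 3 (Completion).** *Algorithm 1 takes $O(cn)$ operations. If $|F|<K_*/2$, it ends with $\hat x=x$.*

*Proof:* With counters and queues, each edge is processed a bounded number of times.

Suppose that $F\setminus L$ is nonempty after step 2. By (2), some $v\in F\setminus L$ has at least $c/2$ checks that are unique for $F\setminus L$. Each of them is adjacent to $L$ or has gap $e_v\ne0$, so each belongs to $R$. Then step 2 could not have ended. Thus $F\subseteq L$.

During step 2 we always have $R\subseteq\mathcal N(F\cup L)$. Each node added from outside $F$ therefore enlarges $\mathcal N(F\cup L)$ by at most $c/2$. If $|F\cup L|$ ever reached $K_*$, we would have

$$|\mathcal N(F\cup L)|\le c|F|+\tfrac c2(K_*-|F|)<\tfrac34cK_*,$$

contrary to expansion. Hence $|L|<K_*$. By (2), every nonempty subset of $L$ has a unique check. Step 3 therefore empties $L$, assigning the true value to each node it removes. ∎

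**Lemma 4 (Progress).** *Suppose that $f=|F|$ satisfies $K_*/2\le f\le K_*-128$. Put $\nu=0$ if $M=c$, and $\nu=1/M$ otherwise. Then some move decreases $|F|$ by at least*

$$\frac1{M^3}\Big(\frac{K_*-f}{32}-1-\nu f\Big).$$

The idea is that, if no move helps, the correct candidates of the majority sign have spurious look-alikes. The nodes carrying these, together with the errors of the opposite sign, then share too many checks with the errors of the majority sign.

*Proof:* Write $f_\pm=|F^\pm|$. By symmetry assume $f_+\ge f_-$, and use only the sign $\sigma=+1$.

Within each type, match as many correct candidates as possible to distinct spurious candidates. Let $\Delta$ be the total number of unmatched correct candidates. Some move decreases $|F|$ by at least $\Delta/M^3$, so it suffices to bound $\Delta$ from below. Let $B$ be the set of nodes that carry a matched spurious candidate. Then $B\cap F=\emptyset$ and $|B|\le f_+$.

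*Step 1: a random set.* Define

$$z=\Big\lfloor\frac{K_*-f}{2}\Big\rfloor,\quad s=\Big\lceil\frac f2\Big\rceil,\quad w=\Big\lfloor\frac f2\Big\rfloor+z,\quad a=\frac s{f_+},\quad h=\frac wf .$$

The hypotheses give

$$1\le z\le \frac f2,\qquad s+w\le K_*,\qquad \frac12\le a\le1,\qquad \frac12\le h\le\frac12+\frac zf\le1 .$$

Choose $s$ nodes of $F^+$ uniformly at random. Independently, pad $B\cup F^-$ with dummy elements to size $f$, choose $w$ elements uniformly, and discard the dummies. Let $T$ consist of all chosen nodes. Since $|T|\le K_*$,

$$\frac1c\,\mathbb E\operatorname{def}(T)\le\frac14\,\mathbb E|T|=\frac{s+h|B|+hf_-}{4}. \tag{3}$$

Put $d=\operatorname{def}(F^+)/c\le f_+/4$ and $q=|\mathcal N(F^+)\cap\mathcal N(F^-)|/c$. At each check in $\mathcal N(F^+)$, form a star centered at one of its neighbors in $F^+$. The leaves are its other neighbors in $F^+$, all its neighbors in $B$, and one neighbor in $F^-$ if there is one. The number of star edges inside $T$ is at most $\operatorname{def}(T)$.

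A star edge within $F^+$ lies inside $T$ with probability $\frac{s(s-1)}{f_+(f_+-1)}\ge a^2-1/f_+$. Any other star edge does so with probability $ah$. Every check with positive gap belongs to $\mathcal N(F^+)$, so each $u\in B$ is a leaf of at least $c\,r(u)$ stars. Consequently,

$$\frac1c\,\mathbb E\operatorname{def}(T)\ge a^2d+ahq+ah\sum_{u\in B}r(u)-\frac14 . \tag{4}$$

*Step 2: collisions within $F$.* Let $b=h\big(2-\frac1{2a}\big)$. Then $h\le b\le3h/2$, and

$$b-a=\Big(h-\frac12\Big)\Big(2-\frac1{2a}\Big)-\frac{(a-1/2)^2}{a}\le\frac{3z}{2f}.$$

Since $ad\le s/4\le(f+1)/8$ and $z\le f/2$, it follows that

$$a^2d\ge abd-\frac{3z}{16}-\frac3{32}. \tag{5}$$

We claim that

$$bd+hq\ge\sum_{v\in F^+}\Big[h\big(1-r(v)\big)+\frac b2\big(r(v)-t(v,e_v)\big)\Big]. \tag{6}$$

Multiply both sides by $c$, and consider a check $i$ with $\mu\ge1$ neighbors in $F^+$. On the right, its edge to $v\in F^+$ contributes $h$ if $g_i\le0$, zero if $g_i=e_v$, and $b/2\le h$ otherwise.

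If $i$ has a neighbor in $F^-$, it contributes $b(\mu-1)+h\ge\mu h$ on the left, which is enough. Otherwise $g_i>0$. In that case its contribution on the right is zero when $\mu=1$, and at most $\mu b/2\le b(\mu-1)$ when $\mu\ge2$. This proves (6).

For $\gamma>0$ define the score

$$\omega(v,\gamma)=\Big(a-\frac14\Big)t(v,\gamma)-\frac{1-r(v)}4 .$$

Because $ab/2=h(a-1/4)$, multiplying (6) by $a$ yields

$$abd+ahq\ge h\sum_{v\in F^+}\Big[a-\frac14-\omega(v,e_v)\Big]. \tag{7}$$

*Step 3: comparison of scores.* Put

$$\Omega=\sum_{v\in F^+}\omega(v,e_v)-\sum_{u\in B}\Big(a\,r(u)-\frac14\Big).$$

Combining (3), (4), (5) and (7), and using $af_+=s$ and $hf=w$, we obtain

$$h\,\Omega\ge hs-\frac{w+s}{4}-\frac{3z}{16}-\frac{11}{32}.$$

Now $hs\ge w/2$ and $w-s\ge z-1$. The right side is therefore at least

$$\frac z{16}-\frac{19}{32}\ge\frac{K_*-f}{32}-1>0 .$$

As $h\le1$,

$$\Omega\ge\frac{K_*-f}{32}-1 . \tag{8}$$

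It remains to bound $\Omega$ from above. A node $u\in B$ has at least one matched candidate, and the values $t(u,\gamma)$ of its candidates sum to at most $r(u)$. The scores of its matched candidates therefore sum to at most

$$\Big(a-\frac14\Big)r(u)-\frac{1-r(u)}4=a\,r(u)-\frac14 .$$

For $v\in F^+$ there are three cases.

- If $(v,e_v)$ is matched, its score exceeds that of its partner by at most $\nu$, because they have the same type.
- If $(v,e_v)$ is an unmatched candidate, its score is at most $1$.
- If $(v,e_v)$ is not a candidate, then $t(v,e_v)\le\nu$, and its score is at most $\nu$.

Thus $\Omega\le\Delta+\nu f$. Together with (8), this proves the lemma. ∎

These lemmas give our main result.

**Theorem 1 (Validity of Algorithm 2).** *Let $A$ be the matrix of a $(K,\varepsilon)$-expander with $n$ variable nodes, left degree $c$ and $\varepsilon\le1/4$. Let $k_*$ be given by (1), and let $y=Ax$ with $x\in\mathbb R^n$.*

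*(a) Let $0<\eta<1$ and $k_*\ge128/\eta$. If $x$ is $(1-\eta)k_*$-sparse, then Algorithm 2 with $M=\lceil128/\eta\rceil$ and $H=\lceil128M^3\ln(1/\eta)\rceil$ outputs $x$. It takes at most $C_\eta\,cn$ operations, where $C_\eta$ depends only on $\eta$.*

*(b) For each fixed $c$, every $k_*$-sparse $x$ can be recovered deterministically in a number of operations polynomial in $n$.*

*Proof:* By Lemma 2, any output of Algorithm 2 equals $x$. By Lemma 3, it suffices that some enumerated sequence reaches $f=|F|<K_*/2$.

(a) Initially $K_*-f\ge\eta K_*\ge128$. As long as this holds, both $1$ and $\nu f$ are at most $(K_*-f)/128$. If also $f\ge K_*/2$, Lemma 4 supplies a move that multiplies $K_*-f$ by at least

$$1+\frac1{64M^3}\ge\exp\Big(\frac1{128M^3}\Big).$$

After $H$ such moves we would have $K_*-f\ge K_*$. Hence some sequence of at most $H$ moves reaches $f<K_*/2$.

The candidates of a node are found with $O(Mc)$ comparisons by the frequent-elements algorithm of [17]. A move therefore costs $O_\eta(cn)$ operations. The number of sequences depends only on $\eta$.

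(b) Lemmas 2–4 use only $(K_*,1/4)$-expansion, so we may replace $K_*$ by $\min\{K_*,n+1\}$. If $0<f\le K_*$, then $F$ has a unique check by (2). Thus there is an edge $(v,i)$ for which adding $g_i$ to $\hat x_v$ decreases $f$ by one.

Enumerate all sequences of at most $127$ single-edge updates of this form. One of them reaches $f=0$ or $f\le K_*-128$. From each resulting estimate, run Algorithm 2 with $M=c$ and $H=\lceil128c^3\ln K_*\rceil$. Now $\nu=0$, and the argument of (a) applies. The total cost is $(cn)^{O(1)}(2c^3)^{H}$, which is polynomial in $n$ for fixed $c$. ∎

*Remarks:* For the graphs of [3] we have $k_*=\lfloor\alpha n\rfloor-1$ and constant $c$. Theorem 1 thus recovers $(1-\eta)\alpha n$ entries in $O(n)$ time for every fixed $\eta>0$ and large $n$, from the same measurements. Complex signals are handled by decoding their real and imaginary parts separately. Our bound on $C_\eta$ is exponential in a power of $1/\eta$, so the result is an asymptotic one.

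## IV. LIST RECOVERY BEYOND THE UNIQUENESS LIMIT

Above $k_*$ there may be several sparse solutions, and we ask for all of them. A move must then distinguish between different solutions of the same system. For this purpose we confine attention to a small set of nodes, and partition it according to how its nodes share checks.

### A. Collisions and Regular Partitions

Fix $0<\eta<1$. Choose a rational $\delta>0$ sufficiently small in terms of $\eta$, and put

$$M=\lceil1/\delta\rceil,\qquad C=2/\delta,\qquad \Lambda=\lceil4C^2M/\delta\rceil .$$

Throughout this section $\varepsilon$ is sufficiently small in terms of $\delta$. The notation $o(1)$ refers to $\varepsilon\to0$ with $\delta$ fixed, uniformly in the graph and the signal. Constants in $O(\delta)$ are absolute.

Let $D=(K-1)/(2\varepsilon)$, and note that $D\to\infty$ as $\varepsilon\to0$. We measure sets of variable nodes by $\|S\|=|S|/D$. For a set $U$ of checks, let $E(S,U)$ be the number of edges between $S$ and $U$, divided by $cD$.

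Suppose that a random set $X$ contains the nodes independently, with probabilities summing to $\lambda D$. Then $\mathbb E[|X|(|X|-1)]\le\lambda^2D^2$, so Lemma 1 gives

$$\frac{\mathbb E\operatorname{def}(X)}{cD}\le\varepsilon\lambda+\frac{\lambda^2}2 . \tag{9}$$

**Lemma 5 (Two sets).** *For disjoint sets $S,T$ of variable nodes,*

$$E(S,\mathcal N(T))\le2\|S\|\|T\|+2\varepsilon\max\{\|S\|,\|T\|\}.$$

*If $|S|\le|T|/2$, the same bound holds with $\mathcal N(T)$ replaced by the set of all checks that are not unique for $S\cup T$.*

*Proof:* We may assume both sets are nonempty. Let $u=\max\{\|S\|,\|T\|\}$. Sample nodes of $S$ with probability $a=\|T\|/u$, and nodes of $T$ with probability $b=\|S\|/u$. A check in $\mathcal N(T)$ with $\mu$ neighbors in $S$ contributes at least $ab\mu$ to the expected deficiency. Apply (9) with $\lambda=2\|S\|\|T\|/u$, and divide by $ab$.

In the second case $a=1$ and $b\le1/2$. A check with $\mu\ge2$ neighbors in $S$ then contributes at least $\mu-1\ge ab\mu$ as well. ∎

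Given a set $L$ of variable nodes, call a check *heavy* if it has more than $\Lambda$ neighbors in $L$, and *light* otherwise. For distinct $u,v\in L$, let $W_{uv}$ be the number of light checks they share, divided by $cD$. Put $W_{vv}=0$. We write $W(\beta,\beta')=\sum_{u,v}W_{uv}\beta_u\beta'_v$, identifying sets with their indicator vectors.

**Lemma 6 (Light checks).** *If $\|L\|\le C$, then $E(L,\{\text{heavy checks}\})\le\delta/M$, and*

$$W(S,S)\le\|S\|^2+o(1)\qquad\text{for all }S\subseteq L. \tag{10}$$

*Proof:* Sample nodes of $L$ with probability $\pi=2/\Lambda$. A heavy check with $\mu$ neighbors in $L$ contributes at least $\pi\mu-1\ge\pi\mu/2$ to the expected deficiency. By (9),

$$E(L,\{\text{heavy checks}\})\le2\varepsilon C+2C^2/\Lambda\le\delta/M .$$

Next sample nodes of $S$ with probability $\pi=\sqrt\varepsilon$. Counting only light checks with exactly two sampled neighbors, (9) gives

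$$\tfrac12\pi^2(1-\pi)^\Lambda\,W(S,S)\le\varepsilon\pi\|S\|+\tfrac12\pi^2\|S\|^2 ,$$

which implies (10). ∎

The next proof is the weak regularity argument of [13], [14]. We use the following theorem of Alon and Naor [18]. There are an absolute constant $\kappa>0$ and a deterministic polynomial-time algorithm which, given a rational matrix $R$, finds sets $S,T$ with

$$|R(S,T)|\ge\kappa\max_{S',T'}|R(S',T')| .$$

**Lemma 7 (Partition).** *Given $L$ with $\|L\|\le C$, one can compute in time polynomial in $cn$ a partition of $L$ into at most $p_0=p_0(\delta)$ parts with the following property. If $S\subseteq L$, and $\beta:L\to[0,M]$ satisfies $\sum_{v\in P}\beta_v=|S\cap P|$ for every part $P$, then*

$$W(\beta,S)\le\|S\|^2+2\delta .$$

*Proof:* Let $\zeta=\kappa\delta/(M+1)$. Start with the zero matrix $G$ on $L\times L$, and apply the Alon–Naor algorithm to $R=W-G/D^2$. If it returns $S,T$ with $|R(S,T)|>\zeta$, add $\operatorname{sign}(R(S,T))\,\zeta/C^2$ to the entries of $G$ in $S\times T$, and repeat. Otherwise stop. Each update decreases

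$$\Psi=D^{-2}\sum_{u,v}G_{uv}^2-2\sum_{u,v}W_{uv}G_{uv}$$

by at least $\zeta^2/C^2$.

Suppose that $\ell=\lceil5\Lambda^2C^4/\zeta^2\rceil$ updates occur, so that $\Psi\le-5\Lambda^2C^2$. The sets used so far partition $L$ into at most $4^\ell$ parts. On each product $P\times P'$ of parts, $G$ has a constant value $G_{PP'}$ of magnitude at most $\ell\zeta/C^2$. Moreover,

$$W(P,P')\le2\Lambda\|P\|\|P'\|+o(1).$$

For $P=P'$ this follows from (10). For $P\ne P'$ it follows from $W(P,P')\le\Lambda E(P,\mathcal N(P'))$ and Lemma 5. Since $\ell$ depends only on $\delta$,

$$\Psi\ge\sum_{P,P'}\big(G_{PP'}^2-4\Lambda|G_{PP'}|\big)\|P\|\|P'\|-o(1)\ge-4\Lambda^2C^2-o(1),$$

a contradiction.

The process therefore stops with at most $p_0=4^\ell$ parts, and then $|R(S',T')|\le\delta/(M+1)$ for all $S',T'$. For $S$ and $\beta$ as in the statement, $G(\beta,S)=G(S,S)$. Decomposing $\beta$ into its level sets gives $|R(\beta,S)|\le M\delta/(M+1)$. Hence $W(\beta,S)\le W(S,S)+\delta$, and (10) finishes the proof. ∎

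### B. The List Algorithm

For the current gaps and each sign $\sigma$, put

$$U=\{i:\sigma g_i>0\},\qquad \rho=\sqrt{|U|/(cD)},\qquad L=\{v:r(v)\ge\rho+\delta\}.$$

If $\|L\|>C$, ignore this sign. Otherwise partition $L$ by Lemma 7, and refine the partition according to $\lfloor Mr(v)\rfloor$. Refinement preserves the property in Lemma 7, and leaves at most $p=(M+1)p_0$ parts.

A *list move* is specified by a sign, a part and a rank in $\{1,\dots,M\}$. It adds $\gamma$ to $\hat x_v$ for every candidate $(v,\gamma)$ of that sign and rank with $v$ in that part. At most $2pM$ list moves are available from any estimate. Put $\xi=\delta/(pM)$.

**Algorithm 3.** For every sequence of at most $\lceil1/\xi\rceil$ list moves, starting from $\hat x=0$:

1) Perform the moves, recomputing the gaps and partitions after each.
2) Run Algorithm 2 on the measurement vector $y-A\hat x$, with the parameters that Theorem 1(a) prescribes for relative loss $1/10$.
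3) If it returns a vector $e'$ and $\hat x+e'$ is $(6/5-\eta)k_*$-sparse, add $\hat x+e'$ to the list.

**Lemma 8 (Progress beyond uniqueness).** *Let $x$ be any solution of $Ax=y$, and let $F$ be the support of $x-\hat x$. If $2/5\le\|F\|\le3/5-\eta/2$, then some list move decreases $|F|$ by at least $\xi D$.*

*Proof:* Put $\varphi=\|F^+\|$ and $\psi=\|F^-\|$. By symmetry assume $\varphi\ge\psi$, and take $\sigma=+1$. Then $U\subseteq\mathcal N(F^+)$, so $\rho\le1$. Suppose that no list move gives the stated decrease.

*Step 1: $L$ is small.* If $\|L\|>C$, then $\rho>0$, and we can take $L'\subseteq L$ of size $\lfloor CD\rfloor$. Apply Lemma 6 to $L'$, and let $U'$ be the set of checks in $U$ that are light for $L'$. Then $E'=E(L',U')$ satisfies

$$\|L'\|\ge E'\ge(\rho+\delta)\|L'\|-\delta\ge(\rho+\delta/2)\|L'\| .$$

By (10) and the Cauchy–Schwarz inequality over the checks of $U'$,

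$$\|L'\|^2+o(1)\ge\frac{E'^2}{\rho^2}-E'\ge(1+\delta)\|L'\|^2-\|L'\| .$$

This is impossible, because $\|L'\|=2/\delta-o(1)$. Hence $\|L\|\le C$, and the positive list moves are available.

*Step 2: few nodes lack a correct candidate.* Let $Z$ be the set of nodes in $F^+$ with fewer than $c/M$ checks that are unique for $F$, and put $z=\|Z\|$. Every node of $F^+\setminus Z$ has a correct candidate. We claim that

$$z\le1/10. \tag{11}$$

Otherwise take $S\subseteq Z$ of size $\lfloor D/10\rfloor$ and $T=F\setminus S$. The second part of Lemma 5 applies, and gives

$$1-\delta\le2\|T\|+o(1)\le1-\eta+o(1).$$

This is false for $\delta<\eta$.

*Step 3: look-alikes outside $F$.* For a part $P$, the decreases produced by its $M$ list moves sum to at least $|P\cap(F^+\setminus Z)|-M|P\setminus F|$. By assumption, this is less than $M\xi D$. We can therefore discard at most $pM\xi D=\delta D$ nodes from $(F^+\setminus Z)\cap L$ to obtain a set $F_1$ with

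$$|F_1\cap P|\le M|P\setminus F|\qquad\text{for every part }P.$$

Let $F_2=F^+\setminus(Z\cup L)$, and put $f_1=\|F_1\|$ and $f_2=\|F_2\|$. Then

$$\varphi-\delta\le f_1+f_2+z\le\varphi . \tag{12}$$

In each part $P$, spread a total weight of $|F_1\cap P|$ evenly over $P\setminus F$. This defines $\beta:L\to[0,M]$, supported outside $F$. Extend $E(\cdot,U)$ linearly to weights. Since $r(v)$ varies by at most $\delta$ within a part, $E(F_1,U)\le E(\beta,U)+\delta$.

Every check in $U$ is heavy, or is adjacent to $F^+\setminus F_1$, or is light and adjacent to $F_1$. These three kinds contribute to $E(\beta,U)$ as follows.

- Heavy checks contribute at most $\delta$, by Lemma 6.
- Checks adjacent to $F^+\setminus F_1$ contribute at most $2f_1(\varphi-f_1)+o(1)$, by Lemma 5 applied to the level sets of $\beta$.
- Light checks adjacent to $F_1$ contribute at most $W(\beta,F_1)\le f_1^2+2\delta$, by Lemma 7.

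Therefore

$$E(F_1,U)\le f_1(2\varphi-f_1)+O(\delta). \tag{13}$$

*Step 4: the contradiction.* Put $\tau=1-2\psi$. We have $\psi\le3/10$, $\varphi\ge1/5$, and

$$\varphi+2\psi\le\tfrac32\|F\|\le\tfrac9{10}-\tfrac34\eta . \tag{14}$$

A check in $\mathcal N(F^+)\setminus U$ must be adjacent to $F^-$. Hence Lemma 5 gives

$$E(S,U)\ge\tau\|S\|-2\varepsilon\qquad\text{for all }S\subseteq F^+. \tag{15}$$

Also, $E(F_2,U)\le(\rho+\delta)f_2$ by the definition of $L$.

Suppose first that $\rho\le\tau-0.001$. Then (15) forces $f_2=o(1)$. By (11) and (12), $f_1\ge\varphi-1/10-2\delta\ge1/20$. Comparing (13) with (15), and dividing by $f_1$, we get

$$1-2\psi\le2\varphi-f_1+O(\delta)\le\varphi+\tfrac1{10}+O(\delta).$$

This contradicts (14) when $\delta$ is small in terms of $\eta$.

Suppose now that $\rho>\tau-0.001$. We count the checks of $U$ in units of $cD$. Those adjacent to $F^+\setminus Z$ number at most $E(F_1,U)+E(F_2,U)+\delta$. Every other check of $U$ is adjacent to $Z$, and is of one of the following kinds.

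- It is unique for $F$. These checks number at most $\delta$, by the definition of $Z$.
- It is adjacent to $F^-$. These number at most $2z\psi+o(1)$, by Lemma 5.
- It has at least two neighbors in $Z$. These number at most $z^2/2+o(1)$, by (9) with $X=Z$.

Using (13), we conclude that

$$\rho^2\le f_1(2\varphi-f_1)+\rho f_2+2z\psi+\frac{z^2}2+O(\delta).$$

Substituting $f_2\le\varphi-f_1-z$ gives

$$\rho(\rho-\varphi)\le f_1(2\varphi-\rho-f_1)+z\Big(2\psi+\frac z2-\rho\Big)+O(\delta). \tag{16}$$

Here $\rho\ge0.399$, and $\rho-\varphi\ge0.099$ by (14). So the left side exceeds $0.039$.

On the right, $2\varphi-\rho\le2\|F\|-0.999\le0.201$, so the first term is at most $0.201^2/4<0.011$. By (11), the second term is at most $0.1\,(0.6+0.05-0.399)<0.026$. Thus (16) fails for small $\delta$. ∎

**Theorem 2 (Validity of Algorithm 3).** *For every $0<\eta<1$ there are $\varepsilon_0>0$ and $Q$, depending only on $\eta$, with the following property. Let $A$ be the matrix of a $(K,\varepsilon)$-expander with $\varepsilon\le\varepsilon_0$, and let $y\in\mathbb R^m$. Then $Ax=y$ has at most $Q$ real solutions that are $(6/5-\eta)k_*$-sparse. Algorithm 3 lists all of them deterministically, in time polynomial in $cn$ for fixed $\eta$.*

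*Proof:* Fix such a solution $x$. Since $k_*\le D/2$, we initially have $\|F\|\le3/5-\eta/2$. By Lemma 8, some sequence of at most $\lceil1/\xi\rceil$ list moves reaches $|F|<2D/5$. For small $\varepsilon$ we have $2D/5\le0.9\,k_*$ and $k_*\ge1280$. By Theorem 1(a), step 2 then returns $x-\hat x$, so $x$ is listed.

Each sequence contributes at most one vector, and every listed vector is a solution of the required sparsity. The number of sequences is bounded in terms of $\eta$. The time bound follows from Lemma 7 and Theorem 1(a). ∎

*Remarks:* A particular matrix may have better uniqueness properties than its expansion implies. Under the hypotheses of Theorem 2, whenever the $(6/5-\eta)k_*$-sparse solution is unique, Algorithm 3 recovers it exactly.

## V. LIMITS OF RECOVERY FROM EXPANSION

We now bound what any decoder can guarantee from the expansion hypothesis. Part (b) below adapts the construction in [11] to real signals. Parts (a) and (c) place no restriction on the degree or the number of checks.

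**Theorem 3 (Converse).** *Let $0<\varepsilon\le1/4$.*

*(a) For every $K\ge2$ there is a $(K,\varepsilon)$-expander on which two distinct $\lceil K/(4\varepsilon)\rceil$-sparse vectors have the same measurements. For $\varepsilon=1/4$ this sparsity is $k_*+1$.*

*(b) For all $\eta,R\in(0,1)$ there are constants $c$ and $\alpha>0$ such that, for all large $n$, some $(\lfloor\alpha n\rfloor,\varepsilon)$-expander with left degree $c$ and $m\le Rn$ gives the same measurements for two distinct $(1+\eta)k_*$-sparse vectors.*

*(c) For all integers $K,Q\ge2$ there is a $(K,\varepsilon)$-expander on which $Q$ distinct $2\lceil K/(6\varepsilon)\rceil$-sparse vectors have the same measurements.*

*Proof:* Start with a $c$-regular bipartite multigraph having $N$ vertices on each side. Use its vertices as variable nodes and its edges as checks. The indicator vectors of the two sides have the same measurements, and $\operatorname{def}(S)$ is the number of edges inside $S$.

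(a) Take the complete bipartite graph with $N=c=\lceil K/(4\varepsilon)\rceil$. For $|S|\le K$ we have $\operatorname{def}(S)\le|S|^2/4\le\varepsilon c|S|$.

(b) By [19], for all $c\ge3$ and all $N$ there is such a multigraph whose nontrivial eigenvalues have magnitude at most $2\sqrt{c-1}$. The expander mixing lemma then gives

$$\operatorname{def}(S)\le\frac{c|S|^2}{4N}+\sqrt c\,|S| .$$

Let $K=\lfloor\alpha n\rfloor$ and $N=\lceil K/(4(\varepsilon-c^{-1/2}))\rceil$. This yields a $(K,\varepsilon)$-expander. Fix $c\ge2/\varepsilon$ so large that $c^{-1/2}<\varepsilon$ and $N\le(1+\eta)k_*$ for all large $K$. For small $\alpha$, this component has at most $n/2$ variable nodes and at most $Rn/2$ checks.

Join each of the remaining variable nodes to $c$ distinct random checks among $m'=\lfloor Rn/2\rfloor$ new ones. A given set of $s\le\alpha n$ of these nodes has deficiency above $\varepsilon cs$ with probability at most $2^{cs}\big(cs/(m'-c)\big)^{2s}$. The union bound over all sets of size $s$ is at most $(C's/n)^s$, where $C'$ depends only on $c$ and $R$. For small $\alpha$ these bounds sum to less than $1$. Finally, a disjoint union of $(K,\varepsilon)$-expanders is a $(K,\varepsilon)$-expander.

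(c) Take disjoint sets $P_1,\dots,P_Q,P'_1,\dots,P'_Q$, each with $N=\lceil K/(6\varepsilon)\rceil$ nodes. Introduce

- one check for each tuple in $P_1\times\dots\times P_Q$;
- one check for each tuple in $P'_1\times\dots\times P'_Q$;
- $2N^{Q-2}$ checks for each pair in $P_l\times P'_l$, for every $l$.

The left degree is $c=3N^{Q-1}$. Each vector $\mathbf 1_{P_l}-\mathbf 1_{P'_l}$ gives the values $1$, $-1$ and $0$ on the three kinds of checks.

Let $s_l=|S\cap P_l|$ and $s'_l=|S\cap P'_l|$. The deficiency at a check is at most the number of pairs of its neighbors in $S$. Hence

$$\frac{\operatorname{def}(S)}{N^{Q-2}}\le\sum_{l<j}(s_ls_j+s'_ls'_j)+2\sum_ls_ls'_l\le\frac{(\sum_ls_l)^2+(\sum_ls'_l)^2}{2}+\sum_ls_ls'_l\le\frac{|S|^2}2 .$$

So $\operatorname{def}(S)\le c|S|^2/(6N)\le\varepsilon c|S|$ whenever $|S|\le K$. ∎

*Remarks:* By (a), the sparsity in Theorem 1(b) cannot in general be increased even by one when $\varepsilon=1/4$. By (b), the leading constant in Theorem 1(a) is optimal for every $\varepsilon\le1/4$, even with constant degree and linear sparsity. Letting $K$ grow in (c) shows that the constant $6/5$ in Theorem 2 cannot be replaced by any number above $4/3$.

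## VI. CONCLUSIONS

For noiseless real signals and expansion at least $3c/4$, the sparsity level at which expansion guarantees uniqueness can also be reached efficiently. Linear time comes within any fixed relative margin of it, and polynomial time attains it when the left degree is fixed. This asymptotically doubles the guarantee of [3] on the same matrices. For sufficiently strong expanders, polynomial-time recovery with a bounded list continues to almost $6/5$ of that level.

We have not determined the exact threshold for bounded lists, which for small $\varepsilon$ lies between $\frac65k_*$ and $\frac43k_*$. Other open directions are to reduce the constants in the running time, and to reach $k_*$ for approximately sparse signals and noisy measurements.
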